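\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\logit}{\operatorname{logit}}

\title{Learning Pivotal Scores: Joint Conditional Coverage over an Infinite Horizon and a Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction is conditionally valid exactly when its score is pivotal, that is, independent of the features. A score corrected with a fitted model is only approximately pivotal, and its bias becomes visible once it has been used often enough. We ask when a score can be post-processed so that this never happens. The whole infinite sequence of corrected scores should be within total variation $\delta$ of i.i.d.\ uniform variables, for all test features, including features chosen in response to past errors. Suppose that the conditional density of the score is bounded above and below and is $\gamma$-H\"older in $p$ features. With $N$ training points, we show that the smallest mean squared distance to the oracle score compatible with this requirement is of order $N^{-1}(N/\delta^2)^{p/(2\gamma)}$ if $\gamma>p/2$. If $\gamma\le p/2$, it stays bounded away from zero for every $\delta<1$. The optimal correction is monotone, so it keeps the geometry of the base score. It uses Gaussian perturbations of a fitted log-density to produce synthetic calibration scores at the test feature. On any feature space, the same device bounds the total Kullback--Leibler error over all time by a squared kernel norm of the fitting error.
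\end{abstract}

\section*{Introduction}

Conformal prediction guarantees coverage on average over the features \cite{vgs}. Nontrivial coverage at each feature value requires structural assumptions \cite{vovk12,lw,limits}. Laplante \cite{laplante} identified what these assumptions must deliver: for i.i.d.\ data, split conformal prediction has equal conditional and marginal coverage at all levels and sample sizes if and only if its score $S$ is independent of the feature $X$. Any continuous score can be made pivotal by its conditional probability integral transform (PIT), $U^*=F_{S\mid X}(S)$. The PIT-CP procedure of \cite{laplante} plugs in an estimate of this transform, and its coverage gap at one test point is bounded by the estimation error.

A true pivot gives much more than a small gap at one point. The oracle scores $U_1^*,U_2^*,\dots$ are i.i.d.\ uniform whatever the features are. Errors are therefore independent, and they occur at the nominal rate in every subpopulation and under every covariate shift. A plug-in correction does not have this property, even approximately. A coverage bias $\varepsilon$ at $x$ recurs at every visit to $x$ and can be detected after about $\varepsilon^{-2}$ visits. The characterization in \cite{laplante} thus raises a question that accurate estimation alone does not answer: \emph{can a pivotal score be learned?}

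We show that it can, precisely when the smoothness exceeds half the dimension. The idea is to hide the estimation error in Gaussian noise. A Gaussian process centered at the true log-density can be converted into an exact draw from the conditional law at any feature. Exchanging that draw for the observed score leaves the law of the process unchanged. A collection of such processes therefore acts as a calibration set that can be moved to any feature and reused indefinitely. In practice the processes are centered at an estimate. This is an error in their initial law only, so it is paid for once.

\subsection*{Main Contributions}

In this paper, we:
\begin{itemize}
\item determine the minimax accuracy of jointly pivotal post-processing over H\"older classes, up to constant factors, and locate the threshold at $\gamma=p/2$ (Theorem~\ref{thm:main}).
\item give a monotone correction whose total Kullback--Leibler error over an infinite horizon is finite, on any feature space, when the log-density error of the fitted model lies in a bounded-kernel Hilbert space. Atoms are allowed (Theorem~\ref{thm:kernel}).
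\item prove a lower bound that also applies to non-monotone procedures that see the whole sample (Theorem~\ref{thm:lower}).
\item show that the threshold is unchanged if only the conditional distribution function is smooth and exact distribution-free marginal coverage is also required (Corollary~\ref{cor:marginal}).
\end{itemize}

\section{Theoretical Framework}

\subsection{Sequential Post-Processing Setting}

All spaces are standard Borel. Fix a base score $s:\mathcal X\times\mathcal Y\to\R$ and write $S=s(X,Y)$. A law $P$ consists of a feature distribution $P_X$ and a Markov kernel $P_x=P_{S\mid X=x}$, with distribution functions $F_x$. We are given a training sample $\mathcal D_N'$ of $N$ i.i.d.\ pairs $(X_i',S_i')$ from $P$.

\begin{definition}[Sequential Correction]
At each time $t\ge1$ a feature $X_t$ is revealed. A correction selects a nondecreasing map $G_t:\R\to[0,1]$, measurably in $\mathcal D_N'$, the past pairs, $X_t$ and its own randomness. Conditionally on everything so far, $S_t$ is drawn from $P_{X_t}$. The corrected score is $U_t=G_t(S_t)$, and the prediction regions are
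\[
\widehat C_{t,1-\alpha}=\{y:G_t(s(X_t,y))\le1-\alpha\},\qquad\alpha\in(0,1).
\]
\end{definition}

These regions are nested sublevel sets (strict or not) of the base score. The value $U_t$ records which of them covered the outcome.

\begin{definition}[Design]
A design is a rule $X_t=\chi_t(\omega,U_1,\dots,U_{t-1})$, where the maps $\chi_t$ are measurable and $\omega$ is drawn at the outset, independently of $\mathcal D_N'$ and of the correction's randomness.
\end{definition}

Designs include all deterministic sequences and all covariate shifts. They also include an auditor who knows $P$ and uses past errors to search for poorly covered features.

\subsection{Jointly Pivotal Scores}

Let $\xi_t$ be i.i.d.\ uniform tie-breakers, available to the correction. The oracle score is
\[
U_t^*=F_{X_t}(S_t-)+\xi_t\{F_{X_t}(S_t)-F_{X_t}(S_t-)\},
\]
which is $F_{X_t}(S_t)$ when there are no atoms. Write $U=(U_t)_{t\ge1}$, and $\mathcal L$ for the law of a random element.

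\begin{definition}[Joint Gap and Oracle Error]
For a correction and a law $P$, let
\[
\Delta_\infty(P)=\sup_{\text{designs}}d_{TV}\big(\mathcal L(\omega,U),\ \mathcal L(\omega)\otimes\Unif(0,1)^{\otimes\mathbb N}\big),
\qquad
\err(P)=\sup_{\text{designs}}\ \sup_{t\ge1}\E(U_t-U_t^*)^2.
\]
\end{definition}

If $\Delta_\infty\le\delta$, the corrected scores can be coupled to exact pivots so that, with probability at least $1-\delta$, the two agree at \emph{all} times. Any probability statement about the features and the coverage events of the oracle then transfers with an error of at most $\delta$. In particular, split conformal prediction applied to the $U_t$ has conditional coverage within $\delta$ of its nominal value, at every feature, level and calibration size.

The useless correction $G_t\equiv\xi_t$ has $\Delta_\infty=0$, so $\err$ must be controlled too. If $C^*_{t,1-\alpha}$ is the oracle region, then
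\[
\int_0^1\PP\big(Y_t\in\widehat C_{t,1-\alpha}\,\triangle\,C^*_{t,1-\alpha}\big)\,d\alpha=\E|U_t-U_t^*|\le\sqrt{\err}.
\]

\begin{remark}
Let $G_t=\widehat F_{X_t}$ be a plug-in correction with continuous, strictly increasing $\widehat F_x$. Under the design $X_t\equiv x$, the empirical distribution of the $U_t$ converges to $F_x\circ\widehat F_x^{-1}$. Hence $\Delta_\infty\ge\PP(\widehat F_x\ne F_x)$, which is typically one for every $N$.
\end{remark}

\begin{remark}
The joint gap averages over the training sample and the correction's randomness. The design may react to past corrected scores, but not to raw scores or thresholds.
\end{remark}

\subsection{The Minimax Price of Pivotality}

Let $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$. We denote by $\|\cdot\|_{C^\gamma}$ the maximum of the supremum norms of the partial derivatives of order at most $\ell$ and the $(\gamma-\ell)$-H\"older constants of those of order $\ell$. Fix $L\ge2$.

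\begin{assumption}[H\"older Class]\label{ass:holder}
We have $\mathcal X=[0,1]^p$ and $P_X\ge L^{-1}\mathrm{Leb}$. Each $P_x$ has a density $f(\cdot\mid x)$ on $(0,1]$ with values in $[1/L,L]$, and $\|f(z\mid\cdot)\|_{C^\gamma}\le L$ for every $z$.
\end{assumption}

No smoothness in $z$ is required. Let $\mathcal P(\gamma,L)$ be the set of these laws, and define
\[
\err_N^*(\delta)=\inf\Big\{\sup_{P\in\mathcal P(\gamma,L)}\err(P)\ :\ \text{corrections with }\sup_{P\in\mathcal P(\gamma,L)}\Delta_\infty(P)\le\delta\Big\}.
\]

\begin{theorem}[Minimax Price of Pivotality]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] If $\gamma\le p/2$, then $\liminf_{N\to\infty}\err_N^*(\delta)>0$ for every $\delta<1$.
\item[(ii)] If $\gamma>p/2$, fix $\delta_0\in(0,1)$ and $0<a<\gamma/p-1/2$. There are constants $c,C>0$ such that, for all large $N$ and all $\delta\in[N^{-a},\delta_0]$,
\[
\frac cN\Big(\frac N{\delta^2}\Big)^{p/(2\gamma)}\le\err_N^*(\delta)\le\frac CN\Big(\frac N{\delta^2}\Big)^{p/(2\gamma)}.
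\]
\end{enumerate}
\end{theorem}

Appendix~\ref{pf:main} derives this from the results of Sections~\ref{sec:construction} and~\ref{sec:algorithms}.

For comparison, the usual mean squared error for estimating $F_x(z)$ is $N^{-1+p/(2\gamma+p)}$ \cite{stone}. At fixed $\delta$, joint pivotality replaces $2\gamma+p$ by $2\gamma$ in this exponent. Above the threshold, the joint gap and the oracle error can both decay polynomially in $N$. At or below it, the transform can be estimated consistently, yet every consistent correction has a worst-case joint gap tending to one.

\section{Related Work}

\paragraph{Conditional Coverage at One Test Point.}
Distributional conformal prediction \cite{dcp} and PIT-CP \cite{laplante} estimate a pivot, while localized methods reweight the calibration scores \cite{hore}. For randomly localized conformal prediction with bandwidth $h$, Min, Peng and Zou \cite{min} bound the gap by $(Nh^p)^{-1/2}+h$. Conrad et al.\ \cite{conrad} obtain $N^{-\gamma/(2\gamma+p)}$, up to logarithms, for $\gamma\le1$. These bounds do not control the joint law of a long sequence of errors. Those of \cite{laplante,conrad} do hold conditionally on the training or calibration data, whereas $\Delta_\infty$ averages over them.

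\paragraph{Independent Errors.}
Online conformal $p$-values are i.i.d.\ uniform under exchangeability. This extends to finitely many categories, to the Gaussian linear model and to other models with exact sufficient statistics \cite{vgs}; see also \cite{oq}. With continuous features one can treat the scores in a cell of side $h$ as exchangeable, as in local permutation tests \cite{kim}. The usual Hellinger bound then gives total variation $\sqrt N\,h^{\gamma\wedge1}$ over $N$ steps, which can vanish with $Nh^p\to\infty$ only if $p=1$. Adversarial online methods \cite{aci,mvp} need no model, but they control error frequencies, overall or on prescribed groups, rather than the law of the errors. To our knowledge, joint validity over an infinite horizon has not been obtained before for nonparametric conditional laws with continuous features.

\paragraph{Approximate Sufficiency.}
The closest idea is approximate co-sufficient sampling, due to Barber and Janson \cite{acss} and extended in \cite{xie}. It conditions on an estimator perturbed by Gaussian noise and bounds a total variation distance for a fixed batch of data. We also use Gaussian noise to mask estimation error, but our procedure is sequential and monotone, and its bound involves neither a dimension nor a horizon. The value $p/2$ is familiar from the asymptotic equivalence of regression and white noise \cite{bl,reiss}. We do not use that theory.

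\paragraph{Exact Simulation.}
The penalty method \cite{cd} corrects exactly for Gaussian noise in a log-density, and the exchange algorithm \cite{murray} cancels normalizing constants with an auxiliary draw. Lemmas~\ref{lem:withdraw} and~\ref{lem:exchange} are in the same spirit. Our particles resemble ensembles with randomized priors \cite{osband}. Their initialization uses the Bernoulli factory of Nacu and Peres \cite{np} and a Poisson acceptance step as in \cite{bpr}.

\section{Theoretical Construction and Guarantees}\label{sec:construction}

Let $\widehat P_x$ be a fitted conditional law, such as the estimator used by PIT-CP. We treat it as fixed.

\begin{assumption}[Kernel Fitting Error]\label{ass:kernel}
For a known measurable map $\phi:\mathcal X\times\R\to\ell^2$ with $\|\phi\|\le1$ and an unknown $\theta\in\ell^2$,
\[
P_x(dz)\propto e^{\langle\theta,\phi(x,z)\rangle}\,\widehat P_x(dz)\qquad\text{for all }x\in\mathcal X.
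\]
\end{assumption}

Thus, up to a function of $x$, the log-density error lies in a reproducing kernel Hilbert space with bounded kernel, as in \cite{arbel}.

\subsection{Exact Calibration Scores from Gaussian Particles}

A \emph{particle} is a sequence $g\in\R^{\mathbb N}$. Let $\pi_\theta=\bigotimes_i\mathcal N(\theta_i,1)$. Fix $x$ and put
\[
w_g(z)=\exp\Big(\sum_ig_i\phi_i(x,z)-\tfrac12\|\phi(x,z)\|^2\Big),\qquad W(g)=\int w_g\,d\widehat P_x.
\]
For $\pi_\theta$-almost every $g$, the series converges for $\widehat P_x$-almost every $z$ and $0<W(g)<\infty$. A \emph{withdrawal} from $g$ at $x$ consists of the following steps:
\begin{equation}\label{eq:withdraw}
\text{draw }T\sim\frac{w_g\,\widehat P_x}{W(g)},\qquad\text{set }r=g-\phi(x,T),\qquad\text{accept with probability }\frac{W(g)}{e\,W(r)}.
\end{equation}
On the null set where this is undefined, the withdrawal is rejected. The procedure does not use $\theta$.

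\begin{lemma}[Exact Withdrawal]\label{lem:withdraw}
The acceptance probability in \eqref{eq:withdraw} lies in $[e^{-2},1]$. If Assumption~\ref{ass:kernel} holds and $g\sim\pi_\theta$, then, conditionally on acceptance, $T$ has law $P_x$ and is independent of $r$.
\end{lemma}

See Appendix~\ref{pf:withdraw} for the proof. Since $g=r+\phi(x,T)$, the lemma allows $T$ to be replaced by a real observation without changing the law of the particle.

\subsection{The Exchange Correction}

\begin{algo}[Exchange Correction]\label{alg:exchange}
Draw $g_1,\dots,g_K$ independently from $\pi_0$. At each time $t$:
\begin{enumerate}
\item \textbf{Withdraw.} Apply \eqref{eq:withdraw} at $X_t$ to each particle, independently. Let $T_k$ be the draw from $g_k$, and let $A$ be the set of accepted indices.
\item \textbf{Rank.} Use the nondecreasing map
\[
G_t(z)=\frac{\#\{k\in A:T_k<z\}+\xi_t\,(1+\#\{k\in A:T_k=z\})}{|A|+1}.
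\]
\item \textbf{Exchange.} Observe $S_t$ and draw $I$ uniformly from $A\cup\{0\}$. If $I\ne0$, replace $g_I$ by $g_I+\phi(X_t,S_t)-\phi(X_t,T_I)$. Leave all other particles unchanged.
\end{enumerate}
\end{algo}

The last step has the form of a stochastic gradient step for the log-likelihood. We will also use the algorithm with a fixed \emph{cap} $m\ge0$, meaning that $A$ keeps only the first $m$ accepted indices if there are more.

\begin{lemma}[Stationarity]\label{lem:exchange}
Suppose Assumption~\ref{ass:kernel} holds and the particles are i.i.d.\ from $\pi_\theta$. After one round at any fixed feature, with or without a cap, the particles are again i.i.d.\ from $\pi_\theta$. The corrected score is uniform and independent of the updated particles.
\end{lemma}

See Appendix~\ref{pf:exchange} for the proof.

\subsection{Joint Gap Bounds}

\begin{theorem}[Bounded Total Error]\label{thm:kernel}
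Under Assumption~\ref{ass:kernel}, Algorithm~\ref{alg:exchange} satisfies, for every design,
\[
D_{KL}\big(\mathcal L(\omega,U)\,\big\|\,\mathcal L(\omega)\otimes\Unif(0,1)^{\otimes\mathbb N}\big)\le\frac{K\|\theta\|^2}2.
\]
Moreover,
\[
\Delta_\infty\le\frac{\sqrt K\,\|\theta\|}2,\qquad\err\le\frac{21}K\,e^{K\|\theta\|^2/2}.
\]
\end{theorem}

See Appendix~\ref{pf:kernel} for the proof.

If $\|\theta\|\le\varepsilon\le\delta<1$, the choice $K=\lfloor4\delta^2/\varepsilon^2\rfloor$ gives
\begin{equation}\label{eq:tradeoff}
\Delta_\infty\le\delta,\qquad\err\le C\varepsilon^2/\delta^2.
\end{equation}
Thus a fitting error $\varepsilon$ is converted into noise of size $\varepsilon/\delta$, and at most $\delta$ of bias remains over all time.

The theorem is informative even when the fit is poor. Let
\[
\Delta_t=\sup_\alpha\big|\PP(Y_t\in\widehat C_{t,1-\alpha}\mid\omega,U_1,\dots,U_{t-1})-(1-\alpha)\big|.
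\]
The chain rule and Pinsker's inequality give $\sum_{t\ge1}\E\Delta_t^2\le K\|\theta\|^2/4$. Also, since the divergence is finite, every almost sure property of the oracle sequence $(\omega,U^*)$ holds almost surely for $(\omega,U)$.

\subsection{Lower Bounds}

The obstruction to joint pivotality is the number of orthogonal directions in which the conditional law can move by $N^{-1/2}$.

\begin{theorem}[Orthogonal Alternatives]\label{thm:lower}
For each $\delta_0\in(0,1)$ there are constants $c,C,N_0>0$, and for each $\delta\in(0,\delta_0]$ a number $0<\tau\le C\delta$, with the following property. Let $N\ge N_0$, and let $\psi_1,\dots,\psi_m$ be orthonormal in $L^2(P_X)$ with $|\psi_j|\le\sqrt2$. Put $\psi_0=0$, and let $P^j$ have feature law $P_X$ and conditional density
\[
f_j(z\mid x)=1+\tau N^{-1/2}\psi_j(x)(z-\tfrac12),\qquad z\in(0,1].
\]
Then every correction with $\max_{0\le j\le m}\Delta_\infty(P^j)\le\delta$ satisfies $\err(P^0)\ge c\min(1,m/N)$.
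\end{theorem}

See Appendix~\ref{pf:lower} for the proof. It uses only the first $N$ steps of the i.i.d.\ design, and it allows $(U_1,\dots,U_N)$ to be any randomized function of all $2N$ observations.

\begin{remark}
For Theorem~\ref{thm:main} we take the $\psi_j$ to be cosines. Each $f_j$ is then linear in the score and depends on a single linear combination of the features. Hence neither smoothness in the score nor a single-index structure lowers the threshold.
\end{remark}

\begin{remark}
For $m\le N$, put $\varepsilon=\tau\sqrt{2m/N}$ and $\phi_j=\varepsilon^{-1}\log f_j$. The laws $P^j$ satisfy Assumption~\ref{ass:kernel} with $\widehat P_x$ uniform and $\|\theta\|\le\varepsilon$. So the order $\varepsilon^2/\delta^2$ in \eqref{eq:tradeoff} cannot be improved in general.
\end{remark}

\section{Estimation Algorithms}\label{sec:algorithms}

We now let $P\in\mathcal P(\gamma,L)$ with $\gamma>p/2$. Constants may depend on $(p,\gamma,L)$. Two additions to Algorithm~\ref{alg:exchange} give the optimal rate. A binary tree removes the need for smoothness in the score, and the training sample is used to draw the coarse coordinates of the particles from their stationary law.

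\subsection{The Dyadic Correction}

Let $K=4^J$. Consider the binary tree of left-open dyadic intervals $v\subseteq(0,1]$ of depth $|v|\le J$. The left and right children of $v$ are $v0$ and $v1$. A score in $vb$ has \emph{bit} $b$ at $v$. Put
\[
q_v(x)=P_x(v1)/P_x(v).
\]
The function $x\mapsto2^{|v|}P_x(v)$ is an average of the functions $f(z\mid\cdot)$, so it takes values in $[1/L,L]$ and has $C^\gamma$ norm at most $L$. Hence $q_v$ and $1-q_v$ are at least $1/(2L^2)$, and the $C^\gamma$ norms of $q_v$ and $\logit q_v$ are bounded uniformly in $v$.

Fix points $o_1,\dots,o_D\in(0,1)^p$ that are unisolvent for polynomials of degree at most $\ell$, with Lagrange basis $\lambda_1,\dots,\lambda_D$. For $1/h\in\mathbb N$, let $\mathcal Q_i$, $i\ge0$, be nested partitions of $[0,1]^p$ into cubes of side $h2^{-i}$. Write $o_{Q,d}$ and $\lambda_{Q,d}$ for the affine copies in a cube $Q$, with $\lambda_{Q,d}=0$ outside $Q$. Define
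\[
\varphi_{Q,d}(x)=\frac{c_0}{1+i}\,\lambda_{Q,d}(x),\qquad i\ge0,\quad Q\in\mathcal Q_i,\quad d\le D,
\]
where $c_0>0$ does not depend on $h$ and is small enough that $\|\varphi(x)\|\le1$.

Each internal node $v$ holds $K_{|v|}$ particles, where $K_j=\lceil K3^{-j}\rceil$. They model the bit at $v$, with $\widehat P_x=\mathrm{Bernoulli}(1/2)$ and $\phi(x,b)=b\,\varphi(x)$. Assumption~\ref{ass:kernel} at $v$ reads
\begin{equation}\label{eq:rep}
\langle\theta_v,\varphi(x)\rangle=\logit q_v(x)\qquad\text{for all }x.
\end{equation}

\begin{algo}[Dyadic Correction]\label{alg:tree}
At each time $t$:
\begin{enumerate}
\item \textbf{Withdraw.} Apply \eqref{eq:withdraw} at $X_t$ to every particle, and let $a_v$ be the number accepted at $v$. Going down the tree, node $v$ uses its first $n_v$ accepted bits, of which $m_{v,b}$ equal $b$. Here $n_{\rm root}=a_{\rm root}$ and $n_{vb}=\min(a_{vb},m_{v,b})$. Leaves have $a_v=n_v=0$.
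\item \textbf{Rank.} Put $G_v\equiv\xi_t$ at the leaves and
\begin{equation}\label{eq:tree}
G_v(z)=\frac{b\,m_{v,0}+(1+m_{v,b})\,G_{vb}(z)}{n_v+1},\qquad z\in vb.
\end{equation}
Use $G_t=G_{\rm root}$, extended by $0$ to the left of $(0,1]$ and by $1$ to the right.
\item \textbf{Exchange.} At each internal node containing $S_t$, perform step 3 of Algorithm~\ref{alg:exchange} with the $n_v$ used particles and the bit of $S_t$.
\end{enumerate}
\end{algo}

\begin{lemma}[Dyadic Ranks]\label{lem:tree}
The map $G_t$ is always nondecreasing. Suppose that \eqref{eq:rep} holds and that the initial particles are independent, with law $\pi_{\theta_v}$ at node $v$. Then $\Delta_\infty=0$, and $\E(U_t-U_t^*)^4\le C/K^2$ for every design and every $t$.
\end{lemma}

See Appendix~\ref{pf:tree} for the proof.

\subsection{Exact Initialization}

For a vector $\theta_v$, let $\theta_v^0$ keep the coordinates with $Q\in\mathcal Q_0$ and set the others to zero.

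\begin{lemma}[Initialization]\label{lem:init}
There are constants $h_0,C_1,C$ such that, if $h\le h_0$ and $Nh^p\ge C_1K$, initial particles can be computed from $\mathcal D_N'$ with the following property. For each $P\in\mathcal P(\gamma,L)$ there are nonrandom vectors $\theta_v$ satisfying \eqref{eq:rep} and
\[
\|\theta_v-\theta_v^0\|^2\le Ch^{2\gamma-p},
\]
and the joint law of the particles is within total variation $CNe^{-K^{1/5}}$ of $\bigotimes_v\pi_{\theta_v^0}^{\otimes K_{|v|}}$.
\end{lemma}

See Appendix~\ref{pf:init} for the proof. There are $O(K)$ particles, so their total squared displacement from stationarity is $O(Kh^{2\gamma-p})=O(Nh^{2\gamma})$. Setting this equal to $\delta^2$ and taking $K\asymp Nh^p$ gives the rate of Theorem~\ref{thm:main}.

\subsection{Distribution-Free Marginal Coverage}

Let $\mathcal P'(\gamma,L)\supseteq\mathcal P(\gamma,L)$ consist of the laws on $[0,1]^p\times\R$ such that $P_X\ge L^{-1}\mathrm{Leb}$, each $F_x$ is continuous, and $x\mapsto F_x(z)$ has $C^\gamma$ norm at most $L$ for every $z$.

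\begin{corollary}[Threshold with Exact Marginal Coverage]\label{cor:marginal}
If $\gamma>p/2$, there are corrections such that:
\begin{enumerate}
\item[(a)] $\sup_{P\in\mathcal P'(\gamma,L)}\Delta_\infty(P)\to0$ as $N\to\infty$;
\item[(b)] $\err(P)\to0$ for every $P\in\mathcal P'(\gamma,L)$;
\item[(c)] if the training and test pairs are i.i.d.\ from an arbitrary law on $[0,1]^p\times\R$, each $U_t$ is exactly uniform.
\end{enumerate}
If $\gamma\le p/2$, then (a) and (b) are incompatible.
\end{corollary}

See Appendix~\ref{pf:marginal} for the proof.

\section*{Conclusion and Perspectives}

Over H\"older classes, monotone post-processing can produce an accurate score that behaves as a pivot for all time if and only if $\gamma>p/2$. Above this threshold we have found the optimal trade-off between the joint gap and the distance to the oracle.

The results have limitations. The corrections are randomized and need each score to be revealed after the prediction. The rate-optimal procedure uses $\gamma$ and $L$, and the variant with distribution-free marginal coverage is only shown to be consistent. We treat infinite Gaussian series as computable and report no experiments. Adapting to unknown smoothness, attaining the optimal rate together with exact marginal coverage, and finding efficient implementations remain open.

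\appendix

\section{Proofs}

We use two elementary bounds. Put $\varrho(n)=1/((n+1)(n+2))$. The identity $\binom nk\varrho(k)=\binom{n+2}{k+2}\varrho(n)$ gives
\begin{equation}\label{eq:bin}
\E\varrho(B)\le\varrho(n)/q^2\qquad\text{for }B\sim\mathrm{Bin}(n,q).
\end{equation}
Next, let $Z_1,\dots,Z_n\in[0,1]$ be i.i.d.\ with mean $\mu$, and let $\zeta\in[0,1]$. Expanding the fourth power gives $\|\sum_k(Z_k-\mu)\|_4\le\sqrt n$, so
\begin{equation}\label{eq:four}
\E\Big(\frac{\zeta+\sum_kZ_k}{n+1}-\mu\Big)^4\le\Big(\frac{1+\sqrt n}{n+1}\Big)^4\le\frac4{(n+1)^2}\le8\varrho(n).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:withdraw}}\label{pf:withdraw}

\begin{proof}
We have $w_r(z)=w_g(z)e^{-\langle\phi(x,T),\phi(x,z)\rangle}$. Hence $W(g)/W(r)\in[e^{-1},e]$, which is the first claim.

For $u=\phi(x,z)$, the Cameron--Martin formula gives $w_g(z)=e^{\langle\theta,u\rangle}\frac{d\pi_{\theta+u}}{d\pi_\theta}(g)$. Thus, for $g\sim\pi_\theta$ and measurable $H\ge0$,
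\[
\E[w_g(z)H(g-u)]=e^{\langle\theta,u\rangle}\,\E H(g).
\]
The factor $W(g)$ cancels between the proposal and the acceptance probability. For measurable $H_1,H_2\ge0$ we therefore get
\begin{align*}
\E[H_1(T)H_2(r);\text{ accept}]
&=e^{-1}\int H_1(z)\,\E\Big[w_g(z)\frac{H_2(g-\phi(x,z))}{W(g-\phi(x,z))}\Big]\widehat P_x(dz)\\
&=e^{-1}\,\E\Big[\frac{H_2(g)}{W(g)}\Big]\int H_1(z)\,e^{\langle\theta,\phi(x,z)\rangle}\widehat P_x(dz).
\end{align*}
This is a product measure whose factor in $z$ is proportional to $P_x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}\label{pf:exchange}

\begin{proof}
Let $T_0$ be the observed score. Condition on the acceptance pattern, on the particles outside $A$, and on the remainders $r_k=g_k-\phi(x,T_k)$ for $k\in A$. By Lemma~\ref{lem:withdraw}, the variables $T_k$, $k\in A\cup\{0\}$, are i.i.d.\ from $P_x$.

Let $T'$ be this vector with entries $0$ and $I$ interchanged. It is again i.i.d.\ from $P_x$, and it is independent of $(I,\xi_t)$. For $k\in A$, the old particle is $r_k+\phi(x,T_k)$ and the new one is $r_k+\phi(x,T_k')$. So the law of the particles is unchanged.

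The corrected score is the randomized rank of $T_I'$ within $T'$. Given $T'$, the index $I$ is uniform on $A\cup\{0\}$, so this rank is uniform on $(0,1)$. It is therefore independent of $T'$ and of the conditioning variables, which together determine the new particles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{pf:kernel}

\begin{proof}
\emph{The stationary run.} Fix a design, and first start the particles from $\pi_\theta^{\otimes K}$. We claim that, before round $t$, the variables $\omega$, $(U_1,\dots,U_{t-1})$ and the particles have joint law
\[
\mathcal L(\omega)\otimes\Unif(0,1)^{\otimes(t-1)}\otimes\pi_\theta^{\otimes K}.
\]
This holds for $t=1$. Conditioning on $(\omega,U_1,\dots,U_{t-1})$ fixes $X_t$, so Lemma~\ref{lem:exchange} gives the induction step. The stationary run thus has joint gap zero.

Given $X_t$, $S_t$, $\xi_t$ and $A$, the variables $Z_k=\mathbf 1\{T_k<S_t\}+\xi_t\mathbf 1\{T_k=S_t\}$, $k\in A$, are i.i.d.\ with mean $U_t^*$. Also $U_t=(\xi_t+\sum_{k\in A}Z_k)/(|A|+1)$. Given $X_t$, the size $|A|$ is binomial with $K$ trials and success probability at least $e^{-2}$. By \eqref{eq:four} and \eqref{eq:bin},
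\[
\E_{\rm stat}(U_t-U_t^*)^4\le8e^4/K^2.
\]

\emph{Changing the initial law.} Now displace the means of the initial particles by vectors whose squared norms sum to $\Sigma$. Relative to the stationary law, the new initial law has divergence $\Sigma/2$ and a density with second moment $e^\Sigma$. Given the initial particles, both runs follow the same Markov kernel. By data processing, the divergence of $\mathcal L(\omega,U)$ from its stationary version is at most $\Sigma/2$. The Pinsker and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:shift}
\Delta_\infty\le\tfrac12\sqrt\Sigma,\qquad\E(U_t-U_t^*)^2\le e^{\Sigma/2}\big\{\E_{\rm stat}(U_t-U_t^*)^4\big\}^{1/2}.
\end{equation}
For Algorithm~\ref{alg:exchange} we have $\Sigma=K\|\theta\|^2$, and $\sqrt8\,e^2<21$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
We choose $\tau$ below, and $N_0$ so that $|f_j-1|\le1/2$. Take $\omega=(X_t)_{t\ge1}$ i.i.d.\ from $P_X$. In this proof $U,S\in\R^N$ collect the first $N$ corrected and raw test scores, and $\bar U,\bar S$ are obtained by subtracting $1/2$ from each entry. Write $\E_j$ for expectation under $P^j$. Under $P^0$ we have $U_t^*=S_t$. Let $\nu>\err(P^0)$ and define $\lambda$ by
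\[
\lambda^3=\nu\,(N/m+4).
\]
It suffices to bound $\lambda$ below by a positive constant depending only on $\delta_0$.

\emph{Step 1: the correction nearly preserves one linear statistic.} Let
\[
\Gamma=\E_0[(U-S)(U-S)^\top\mid X_1,\dots,X_N],
\]
and let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalues above $\lambda$. Then $\Pi$ is a function of the features, and $\E\|\Pi\|_F^2=\E\operatorname{rank}\Pi\le\E\operatorname{tr}\Gamma/\lambda\le N\nu/\lambda$.

Put $u_j=N^{-1/2}(\psi_j(X_t))_{t\le N}$ and $M=m^{-1}\sum_{j=1}^mu_ju_j^\top$. By orthonormality, each off-diagonal entry of $M$ has second moment $1/(mN^2)$. Each diagonal entry lies in $[0,2/N]$. Hence $\E\|M\|_F^2\le1/m+4/N$, and
\[
\frac1m\sum_{j=1}^m\E\|\Pi u_j\|^2=\E\operatorname{tr}(\Pi M)\le\Big\{\frac{N\nu}\lambda\Big(\frac1m+\frac4N\Big)\Big\}^{1/2}=\lambda.
\]
Fix $j\ge1$ with $\E\|\Pi u_j\|^2\le\lambda$, and set
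\[
Z=\langle u_j,\bar S\rangle,\qquad\widehat Z=\langle u_j-\Pi u_j,\bar U\rangle.
\]
Then $\widehat Z-Z=\langle u_j-\Pi u_j,U-S\rangle-\langle\Pi u_j,\bar S\rangle$. Under $P^0$, the two terms have second moments at most $\lambda\E\|u_j\|^2=\lambda$ and $\lambda/12$. Therefore
\begin{equation}\label{eq:close}
\|\widehat Z-Z\|_{L^2(P^0)}\le2\sqrt\lambda.
\end{equation}
Note that $\widehat Z$ is a function of $(\omega,U)$. The likelihood ratio $\Lambda$ of $P^j$ to $P^0$ for the $2N$ observations satisfies
\[
\E_0\Lambda^2=\big(1+\tau^2/(12N)\big)^{2N}\le e^{\tau^2/6}.
\]
The statistic $Z$ is a sum of $N$ independent copies of $V=N^{-1/2}\psi_j(X_1)(S_1-1/2)$. Under $P^0$, $V$ is symmetric, $|V|\le1$ and $\E_0V^2=1/(12N)$. Under $P^j$ its law is reweighted by $1+\tau V$.

\emph{Step 2: the case $\delta\le1/160$.} Take $\tau=160\delta\le1$. By symmetry $\E_0\sin Z=0$ and $\E_je^{iZ}=(a+ib)^N$, where
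\[
a=\E_0\cos V\in\Big[1-\frac1{24N},1\Big],\qquad b=\tau\,\E_0[V\sin V]\in\Big[\frac{5\tau}{72N},\frac\tau{12N}\Big].
\]
Thus $(a+ib)^N$ has modulus at least $23/24$ and argument $N\arctan(b/a)\in[\tau/15,\tau/11]$. This gives $\E_j\sin Z\ge\tau/20$.

The laws of $\widehat Z$ under $P^0$ and $P^j$ are within total variation $2\delta$ of each other, so $|\E_j\sin\widehat Z-\E_0\sin\widehat Z|\le4\delta$. Also $\|\Lambda-1\|_{L^2(P^0)}\le\tau/2$. By \eqref{eq:close},
\[
\frac\tau{20}\le\E_0[(\Lambda-1)\sin Z]\le4\delta+\E_0\big[|\Lambda-1|\,|\widehat Z-Z|\big]\le\frac\tau{40}+\tau\sqrt\lambda.
\]
Hence $\sqrt\lambda\ge1/40$.

\emph{Step 3: the case $1/160<\delta\le\delta_0$.} Take $\tau^2=432/(1-\delta_0)$, so that again $\tau\le C\delta$. If $U$ were i.i.d.\ uniform and independent of $\omega$, we would have $\E\widehat Z^2\le1/12$. The event $\{\widehat Z>\tau/36\}$ would then have probability at most $108/\tau^2$.

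Under $P^j$, the statistic $Z$ has mean $\tau/12$ and variance at most $1/12$, so $\PP_j(Z\le\tau/18)\le108/\tau^2$. By \eqref{eq:close} and the Markov and Cauchy--Schwarz inequalities,
\[
\PP_j(|\widehat Z-Z|\ge\tau/36)\le72\,e^{\tau^2/12}\sqrt\lambda/\tau.
\]
Comparing the two probabilities of $\{\widehat Z>\tau/36\}$ gives
\[
\delta_0\ge1-216/\tau^2-72\,e^{\tau^2/12}\sqrt\lambda/\tau.
\]
Since $216/\tau^2=(1-\delta_0)/2$, this bounds $\lambda$ below.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{pf:tree}

\begin{proof}
Consider one round at a fixed feature $x$, with tie-breaker $\xi$.

\emph{Monotonicity.} We show from the leaves upward that $G_v$ is nondecreasing on $v$ and that
\[
G_v\ge\frac\xi{n_v+1},\qquad1-G_v\ge\frac{1-\xi}{n_v+1}.
\]
This is clear at a leaf. Since $n_{vb}\le m_{v,b}$, the bounds at $vb$ imply $\xi\le(1+m_{v,b})G_{vb}\le m_{v,b}+\xi$. So $(n_v+1)G_v$ lies in $[\xi,m_{v,0}+\xi]$ on $v0$ and in $[m_{v,0}+\xi,n_v+\xi]$ on $v1$. This proves both claims at $v$.

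\emph{Stationarity.} We prove the following from the leaves upward. If $v$ is run with any fixed cap and $S\sim P_x(\cdot\mid v)$, then the updated particles in the subtree of $v$ have their original law, and $G_v(S)$ is uniform and independent of them.

This is trivial at a leaf. At an internal node, condition on the bit $b$ of $S$ and on the particles, withdrawals and exchange index at $v$. The cap at $vb$ is now fixed, $S\sim P_x(\cdot\mid vb)$, and the subtree of the other child is not updated. By induction, $\xi'=G_{vb}(S)$ is uniform and independent of the updated particles strictly below $v$, which have their original law. This joint law does not depend on the conditioning variables, so $\xi'$ and these particles are independent of them. By \eqref{eq:tree}, $G_v(S)$ is the randomized rank of $b$ among the used bits, with tie-breaker $\xi'$. Lemma~\ref{lem:exchange} completes the step.

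The statement at the root and the induction over $t$ in Appendix~\ref{pf:kernel} give $\Delta_\infty=0$. They also show that the particles are stationary at every time, given the current feature.

\emph{Accuracy.} Condition on $S$. Let $v_0\supset\dots\supset v_J$ be its path and $b_j$ its bit at $v_j$. Write $a_j$, $n_j$, $m_j$, $\hat u_j$ for $a_{v_j}$, $n_{v_j}$, $m_{v_j,b_j}$, $G_{v_j}(S)$, and put
\[
\mu_j=P_x(v_j),\qquad\kappa_j=\frac{\mu_{j+1}}{\mu_j},\qquad\hat\kappa_j=\frac{m_j+1}{n_j+1},\qquad u_j=\frac{P_x(v_j\cap(0,S])}{\mu_j}.
\]
The corrected score is $\hat u_0$ and the oracle score is $u_0$. We have $u_j=b_j(1-\kappa_j)+\kappa_ju_{j+1}$, and the same recursion holds with hats. Subtracting,
\[
\hat u_j-u_j=\kappa_j(\hat u_{j+1}-u_{j+1})+(\hat\kappa_j-\kappa_j)(\hat u_{j+1}-b_j),
\]
and hence
\begin{equation}\label{eq:path}
|\hat u_0-u_0|\le\sum_{j<J}\mu_j|\hat\kappa_j-\kappa_j|+\mu_J.
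\end{equation}
Given $n_j$, we have $m_j\sim\mathrm{Bin}(n_j,\kappa_j)$. Since $n_{j+1}=\min(a_{j+1},m_j)$, inequality \eqref{eq:bin} gives
\[
\mu_{j+1}^2\,\E\varrho(n_{j+1})\le\mu_{j+1}^2\,\E\varrho(a_{j+1})+\mu_j^2\,\E\varrho(n_j).
\]
For $i<J$ we have $\mu_i\le L2^{-i}$ and $\E\varrho(a_i)\le e^4K_i^{-2}\le e^49^iK^{-2}$. Summing over $i\le j$ gives $\mu_j^2\,\E\varrho(n_j)\le CK^{-2}(9/4)^j$ for $j<J$. By \eqref{eq:four},
\[
\mu_j^4\,\E(\hat\kappa_j-\kappa_j)^4\le8\mu_j^4\,\E\varrho(n_j)\le CK^{-2}(9/16)^j.
\]
Finally $\mu_J\le LK^{-1/2}$. Minkowski's inequality in \eqref{eq:path} yields $\|\hat u_0-u_0\|_4\le CK^{-1/2}$, uniformly in $x$ and $S$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}\label{pf:init}

We use the following result of Nacu and Peres \cite[Theorem 2 and Proposition 21]{np}. Let $\mathcal I\subset(0,1)$ be a closed interval and $H:\mathcal I\to(0,1)$ real analytic. There is an algorithm that turns i.i.d.\ $\mathrm{Bernoulli}(\rho)$ flips, with $\rho\in\mathcal I$ unknown, into an exact $\mathrm{Bernoulli}(H(\rho))$ flip. The number of flips it uses has exponential tails, uniformly in $\rho$.

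Uniform exponential tails are preserved by random sums \cite[Proposition 12]{np}. Indeed, if $R$ and the i.i.d.\ variables $R_i\ge0$ have such tails, then
\[
\PP\Big(\sum_{i\le R}R_i>Cn\Big)\le\PP(R>n)+\PP\Big(\sum_{i\le n}R_i>Cn\Big),
\]
and the last term is at most $e^{-n}$ for a large enough constant $C$.

\begin{proof}
\emph{Step 1: Gaussians from coins.} Let $\mu:\mathcal I\to\R$ be real analytic and fix $B>\sup|\mu|$. The result above provides coins with heads probability $(B+\mu)/(2B)$, where $\mu=\mu(\rho)$. Propose $u$ from the density proportional to $e^{-u^2/2+B|u|}$, and flip a $\mathrm{Poisson}(2B|u|)$ number of these coins. Accept if $u>0$ and no coin shows tails, or if $u<0$ and no coin shows heads. Otherwise start again.

Given $u$, the acceptance probability is $e^{\mu u-B|u|}$. The output is therefore exactly $\mathcal N(\mu(\rho),1)$. The overall acceptance probability is bounded below, and the number of coins per proposal has exponential tails. So the total number of $\rho$-flips has exponential tails, uniformly in $\rho$.

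\emph{Step 2: coins from the training sample.} Choose small disjoint balls $O_k\subset(0,1)^p$ around the points $o_k$. By continuity of interpolation, for all $x_k\in O_k$ and each $d\le D$ there are weights $\beta_k$, continuous in $(x_1,\dots,x_D)$, such that $\sum_k|\beta_k|\le2$ and $\sum_k\beta_kH(x_k)=H(o_d)$ for every polynomial $H$ of degree at most $\ell$. Let $O_{Q,k}$ be the affine copy of $O_k$ in $Q\in\mathcal Q_0$.

Split $\mathcal D_N'$ into disjoint blocks indexed by $j<J$ and $d\le D$, of sizes $\lfloor N(2/3)^j/(3D)\rfloor$. For a node $v$ of depth $j$, let the queue $(v,Q,d,k)$ list the observations of block $(j,d)$ that fall in $O_{Q,k}\times v$. For the analysis, extend each block to an infinite i.i.d.\ sequence. The sets used within a block are disjoint, so the extended queues are mutually independent i.i.d.\ sequences. The bit at $v$ of an entry with feature $x$ has conditional mean $q_v(x)$.

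To flip the coin $(v,Q,d)$, take the next entry from each of its $D$ queues, with features $x_k$ and bits $b_k$. Declare heads with probability $\frac12+\frac14\sum_k\beta_kb_k\in[0,1]$, using the weights of the rescaled features. These flips are i.i.d.\ with heads probability $\frac12+\frac14\bar q$, where $\bar q=\E\sum_k\beta_kq_v(x_k)$. Taylor's formula gives
\[
|\bar q-q_v(o_{Q,d})|\le Ch^\gamma.
\]
For $h\le h_0$, both $\bar q$ and $1-\bar q$ are thus at least $1/(4L^2)$. Define $\theta_{v,Q,d}=c_0^{-1}\logit\bar q$. Apply Step 1, with $\mu(\rho)=c_0^{-1}\logit(4\rho-2)$, once for each of the $K_j$ particles at $v$. This gives their coordinates $(Q,d)$ as independent $\mathcal N(\theta_{v,Q,d},1)$ variables. Draw all coordinates of levels $i\ge1$ independently from $\mathcal N(0,1)$.

With the extended queues, the particles have exactly the stated product law. If a real queue runs out, the procedure instead draws all particles from $\pi_0$.

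\emph{Step 3: the queues rarely run out.} By Step 1, there is a constant $C_2$ such that the $K_j$ draws use at most $C_2K_j$ flips, except with probability $e^{-K_j}$. The set $O_{Q,k}\times v$ has probability at least $ch^p2^{-j}$. The length of a real queue is therefore binomial with mean at least $c'Nh^p3^{-j}\ge c'C_1K_j/2$. For $C_1$ large, Chernoff's bound shows that this length is at least $C_2K_j$, except with probability $e^{-K_j}$. There are at most $D^22^Jh^{-p}\le D^2N$ queues, and $K_j\ge(4/3)^J\ge K^{1/5}$. A union bound gives the claimed total variation distance.

\emph{Step 4: the remaining coordinates.} Let $\eta=\logit q_v$ and $\eta_0=\sum_{Q\in\mathcal Q_0}\sum_d\theta_{v,Q,d}\varphi_{Q,d}$. For $i\ge1$, let $\eta_i$ be the piecewise Lagrange interpolant of $\eta$ on $\mathcal Q_i$. Taylor's formula, together with Step 2 when $i=0$, gives
\[
\|\eta-\eta_i\|_\infty\le C(h2^{-i})^\gamma,\qquad i\ge0.
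\]
For $i\ge1$, the function $\eta_i-\eta_{i-1}$ is a polynomial of degree at most $\ell$ on each cube of $\mathcal Q_i$. It therefore equals $\sum_{Q\in\mathcal Q_i}\sum_d\theta_{v,Q,d}\varphi_{Q,d}$, where
\[
\theta_{v,Q,d}=c_0^{-1}(1+i)(\eta_i-\eta_{i-1})(o_{Q,d}).
\]
The sum over $i$ telescopes, which proves \eqref{eq:rep}. Since $\mathcal Q_i$ has $(h2^{-i})^{-p}$ cubes and $2\gamma>p$,
\[
\|\theta_v-\theta_v^0\|^2\le C\sum_{i\ge1}(1+i)^2(h2^{-i})^{2\gamma-p}\le Ch^{2\gamma-p}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
\emph{Lower bounds.} Since $\err_N^*$ is nonincreasing in $\delta$, we may assume $\delta>0$. In Theorem~\ref{thm:lower}, let $P_X$ be uniform and take the functions $\sqrt2\cos(2\pi k\cdot x)$, $k\in\{1,\dots,R\}^p$. They are orthonormal, with $C^\gamma$ norms at most $CR^\gamma$. As $\tau\le C\delta$, all the laws $P^j$ belong to $\mathcal P(\gamma,L)$ when $R=\lfloor c(\sqrt N/\delta)^{1/\gamma}\rfloor$ with $c$ small. For large $N$ we have $R\ge1$ and $m=R^p\asymp(N/\delta^2)^{p/(2\gamma)}$. Hence
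\[
\err_N^*(\delta)\ge c\min\big\{1,\ N^{-1}(N/\delta^2)^{p/(2\gamma)}\big\}.
\]
This proves (i). In the range of (ii), the second term is at most $N^{-b}$ with $b=1-(a+1/2)p/\gamma>0$, so it also proves the lower bound in (ii).

\emph{Upper bound.} Take $1/h=\lceil(C_3N/\delta^2)^{1/(2\gamma)}\rceil$, and let $K$ be the largest power of four with $C_1K\le Nh^p$. For large $N$ we have $h\le h_0$ and
\[
K^{-1}\asymp N^{-1}(N/\delta^2)^{p/(2\gamma)}\le N^{-b}.
\]
Run Algorithm~\ref{alg:tree} from the particles of Lemma~\ref{lem:init}. There are $\sum_{j<J}2^jK_j\le6K$ particles. Up to total variation $\epsilon_N=CNe^{-K^{1/5}}$, their law is the stationary law displaced by a total squared norm
\[
\Sigma\le CKh^{2\gamma-p}\le CNh^{2\gamma}\le\delta^2,
\]
where the last step holds for $C_3$ large. By Lemma~\ref{lem:tree} and the argument giving \eqref{eq:shift},
\[
\Delta_\infty\le\delta/2+\epsilon_N,\qquad\err\le C/K+\epsilon_N,
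\]
uniformly over $\mathcal P(\gamma,L)$. The term $\epsilon_N$ decays faster than any power of $N$, so it is at most $\min(\delta/2,1/K)$ for large $N$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:marginal}}\label{pf:marginal}

\begin{proof}
For $\gamma\le p/2$, the lower bound in Appendix~\ref{pf:main} bounds the error at the single law $P^0$, so (a) excludes (b). Now let $\gamma>p/2$ and fix an integer $M\ge2$.

\emph{Coarsening.} Cut $\R$ at the standard normal quantiles of orders $b/M$ into intervals $I_1,\dots,I_M$. For $P\in\mathcal P'(\gamma,L)$, the map $(x,z)\mapsto F_x(z)$ is continuous on the compact set $[0,1]^p\times[-\infty,\infty]$. Hence $\epsilon_M(P)=\sup_{x,b}P_x(I_b)$ tends to zero as $M\to\infty$.

For each observation draw a fresh uniform variable $\zeta$. With probability $1/M$ put $\widetilde S=\zeta$, and otherwise put $\widetilde S=(b-1+\zeta)/M$ when $S\in I_b$. Given the auxiliary randomness, $\widetilde S$ is nondecreasing in $S$. Its conditional density on $((b-1)/M,b/M]$ is $1/M+(M-1)P_x(I_b)$, so the law of $(X,\widetilde S)$ lies in $\mathcal P(\gamma,3ML)$. Except with probability $1/M$, its oracle score $\widetilde U^*$ is within $1/M+\epsilon_M(P)$ of $U^*$.

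\emph{Marginal coverage.} Set aside $M$ spare training pairs, and form $M$ disjoint parts of size $N'=\lfloor N/M\rfloor-1$. On each part, build an independent copy of the correction of Appendix~\ref{pf:main} for $\widetilde S$, with $\delta=(N')^{-a}$ for a fixed admissible $a$. Feed observations to the copies in rotation, so that each cycle produces outputs $V_1,\dots,V_M$. At position $k$ of a cycle, release the randomized rank of $V_k$ among $V_1,\dots,V_k$, with a fresh tie-breaker. The released value is nondecreasing in the current score. Before time $1$, feed in a number of spare pairs drawn uniformly from $\{0,\dots,M-1\}$. The position of each time $t$ in its cycle is then uniform.

If all pairs are i.i.d.\ from any law, then, given this offset, the outputs within a cycle are i.i.d. Their randomized ranks are uniform, which proves (c).

\emph{Joint gap and error.} Let $N\to\infty$ with $M$ fixed. By Appendix~\ref{pf:main}, the particles of all copies start within total variation $o(1)$ of their joint stationary law, uniformly over $\mathcal P'(\gamma,L)$. This changes $\Delta_\infty$ and $\err$ by $o(1)$, so it suffices to study the stationary run.

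Adjoin the offset, the spare features and the new tie-breakers to $\omega$. The features then form a design for the outputs $V$. The induction in Appendix~\ref{pf:kernel} shows that these outputs are i.i.d.\ uniform and independent of the enlarged $\omega$. Sequential randomized ranks of i.i.d.\ variables are i.i.d.\ uniform \cite{vgs}. Hence the released scores have joint gap zero in the stationary run.

By \eqref{eq:four}, the released score at position $k$ has mean squared distance at most $2/k$ from $V_k$. By Lemma~\ref{lem:tree}, $V_k$ has mean squared distance $o(1)$ from its oracle score $\widetilde U^*$. Averaging over $k$, we obtain for the actual run
\[
\Delta_\infty(P)=o(1),\qquad\err(P)\le C\Big(\frac{\log M}M+\epsilon_M(P)^2\Big)+o(1),
\]
where $C$ is absolute and both $o(1)$ terms are uniform over $\mathcal P'(\gamma,L)$. Letting $M\to\infty$ slowly enough with $N$ gives (a) and (b). For the finitely many $N$ that are too small for this construction, use $G_t\equiv\xi_t$.
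\end{proof}

\end{document}
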